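# Pay For What We Encode: Settling The Sample Complexity Of Context-Based Offline Meta Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline meta reinforcement learning (OMRL) uses logs from $N$ tasks, with $K$ transitions each, to train an agent that adapts to a new task. Context-based methods do so through a representation $Z$ of the task $M$. Their existing analysis gives conditions under which an update improves the return, but does not say how much data a near-optimal agent requires. We determine both $N$ and $K$ up to logarithmic factors. We allow an arbitrary task prior, unknown task-dependent data distributions, a general model class $\mathcal M$, and all history-dependent policies. With horizon $T$ and $A$ actions, one algorithm competes with every agent up to a regret of

$$\tilde O\left(\sqrt{\frac{e^{I_\infty(Z;M)}\,T\log A}{N}}+\frac{C\log|\mathcal M|}{K}\right).$$

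Here $I_\infty$ is the order-infinity mutual information of that agent's representation, and $C$ is its single-policy coverage coefficient. We prove matching lower bounds for both terms. Thus the information in the representation is the exponent of the number of tasks required. Each task, on the other hand, needs only order $1/\epsilon$ transitions, although order $1/\epsilon^2$ are needed to solve it alone.

## 1 Introduction

An offline RL agent learns from logs and avoids the cost of exploration during training. OMRL asks for more: from the logs of several tasks, the agent should learn how to explore and act in a task it has never seen. The ideal outcome is the Bayes-optimal policy of the unknown task distribution (Dorfman et al., 2021).

Context-based OMRL (COMRL) pursues this goal with an encoder that maximizes the mutual information $I(Z;M)$ and a policy that reads $Z$ (Li et al., 2021; 2024). Zhang et al. (2025) connected this practice to the expected return and gave sufficient conditions for monotonic improvement. Their bounds involve the distance to an unknown optimal encoder, and they take the progress of the policy as given. This leaves open how close to optimal one can get on unseen tasks, and what role $I(Z;M)$ plays in getting there.

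Two obstacles stand in the way. The number of history-dependent policies is doubly exponential in the horizon, so counting them gives a poor generalization bound. In addition, each training task can be estimated only to accuracy $K^{-1/2}$. These errors need not cancel across tasks, because fitted models are biased and the policy is optimized against them.

We remove the first obstacle by showing that a policy can overfit only to the extent that its representation identifies the training task (Section 4.1). For the second, we construct value estimates with bias of order $1/K$ from model realizability alone (Section 4.2). We then show that it suffices to apply them to a short list of candidate agents (Section 4.3). As a result,

$$N=\tilde O\big(e^{I_\infty(Z;M)}\,T\log A/\epsilon^2\big)\quad\text{and}\quad K=\tilde O\big(C\log|\mathcal M|/\epsilon\big)$$

suffice for regret $\epsilon$. Section 5 shows that both requirements are necessary in the worst case, up to powers of $\log(N\log|\mathcal M|)$. Section 6 characterizes the number of tasks for each individual family of dynamics.

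## 2 Related Works

**Context-Based Offline Meta RL.** Li et al. (2024) interpret the common encoder losses as bounds on $I(Z;M)$. Zhang et al. (2025) study how changes of the encoder affect monotonic improvement. Dorfman et al. (2021) show that task-dependent data collection can make tasks ambiguous. None of these works determines a sample complexity.

**Generalization Across Tasks.** When training tasks are known exactly, Tamar et al. (2022) obtain regret $q^TN^{-1/4}$ up to polynomial factors, where $q$ bounds the one-step likelihood ratio between tasks. Rimon et al. (2022) obtain $(\log N/N)^{s/(2s+d_0)}$ for a prior with an $s$-Hölder density in dimension $d_0$. The closest offline result is that of Wang et al. (2025), whose bound adds a covering term for the policy class to the average of the per-task uncertainties. Liu (2025) bounds generalization by the information between learned parameters and training data, which is a different quantity from ours. To our knowledge, no earlier result attains the rate $1/K$ in this setting or has matching lower bounds in $N$ and $K$.

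**Pessimism And Debiasing.** We use likelihood-based version spaces as in Uehara & Sun (2022). Wang et al. (2024) prove horizon-free single-task bounds for them, of order $K^{-1/2}$ for general stochastic dynamics. Second-order bias is familiar from doubly robust evaluation, which estimates a density ratio (Kallus & Uehara, 2022), and from averaging smooth parametric estimators (Zhang et al., 2013). Our estimator adapts the exponential-moment program of Juditsky & Nemirovski (2009) and conditions on the design, as in Hirshberg & Wager (2021). The candidate list uses Maurey's sampling argument (Pisier, 1981). Sample sizes exponential in an information quantity go back to channel resolvability (Han & Verdú, 1993).

## 3 Preliminaries

### 3.1 Problem Statement

States and rewards take finitely many values, and none of our bounds depends on how many. There are $A\ge2$ actions. We write $x=(s,a)$ for an input and $y=(r,s')$ for its outcome. A task $m$ is a kernel $P_m(y|x)$.

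An interaction starts at a fixed state $s_1$ and produces a trajectory $\tau=(a_1,y_1,\dots,a_T,y_T)$. Its return is a known function $R(\tau)\in[0,1]$, such as a normalized sum of rewards. Random initial states, resets between episodes, and a context supplied at test time can all be written as transitions.

An unknown prior generates pairs $(M,\mu)$ of a task and a distribution over inputs. The two may be arbitrarily dependent. We draw $N$ independent pairs $(m_i,\mu_i)$. For each pair, the learner sees only $K\ge2$ independent transitions with $x\sim\mu_i$ and $y\sim P_{m_i}(\cdot|x)$.

Throughout, $c$ denotes a positive universal constant, $a\wedge b=\min(a,b)$, and $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$.

### 3.2 Context-based OMRL

Before step $t$, an encoder $\phi$ maps the past, possibly at random, to a symbol $z_t$ in a finite set. A policy then draws $a_t\sim\pi(\cdot|z_{\le t},a_{<t})$. An *agent* is a pair $\alpha=(\phi,\pi)$, where $\phi$ belongs to a given finite class $\Phi$ and $\pi$ is unrestricted. Its *representation* is everything the policy sees:

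$$Z=(z_1,a_1,\dots,z_T,a_T).$$

In the usual COMRL architecture, $z_t$ consists of the current state and a code for the context. If $\Phi$ contains the identity encoder, every history-dependent policy is an agent, including the Bayes-optimal one.

Let $\mathbb P_m^\alpha$ be the joint law of $(Z,\tau)$ in task $m$. Let $J_m(\alpha)$ be the expected return and $J(\alpha)=\mathbb E J_M(\alpha)$. For a value $\zeta$ of $Z$, let $\pi(\zeta)$ be the product of the action probabilities along $\zeta$, and set

$$Q_m^\phi(\zeta)=\sum_{y_{1:T}}\prod_t\phi(z_t|\text{past})P_m(y_t|x_t),\qquad F_m^\phi(\zeta)=\sum_{y_{1:T}}R(\tau)\prod_t\phi(z_t|\text{past})P_m(y_t|x_t).$$

We usually omit the superscript. Then $0\le F_m\le Q_m$ and

$$\mathbb P_m^\alpha(Z=\zeta)=\pi(\zeta)Q_m(\zeta),\qquad J_m(\alpha)=\sum_\zeta\pi(\zeta)F_m(\zeta),\qquad\sum_\zeta Q_m(\zeta)=A^T.\tag{1}$$

**Definition 3.1 (Information).** Let $\bar Q=\mathbb E Q_M$. The information density of an agent is $\imath=\log(Q_M(Z)/\bar Q(Z))$, and $I(Z;M)=\mathbb E\,\imath$. Its order-infinity information, also called maximal leakage (Issa et al., 2020), is

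$$I_\infty(Z;M)=\log\sum_\zeta\pi(\zeta)\max_mQ_m(\zeta),$$

where $m$ ranges over the support of the prior.

One always has $I\le I_\infty$. The two agree, for example, when $Z$ is a uniformly distributed function of $M$.

**Definition 3.2 (Coverage).** Let $\nu_m^\alpha(x)$ be the expected number of visits of $\alpha$ to $x$ in task $m$. With the convention $0/0=0$, set

$$C(\alpha)=\mathbb E_{(M,\mu)}\max_x\frac{\nu_M^\alpha(x)}{\mu(x)}.$$

This coefficient concerns one agent and is averaged over tasks. Visits are not normalized, so it includes a factor $T$.

## 4 Methods

The upper bound rests on one structural assumption.

**Assumption 4.1.** The learner knows a finite class $\mathcal M$ that contains $M$ almost surely.

The class may be far larger than the support of the prior. We set

$$\beta=1+\log(A^T|\Phi|N^2),\qquad\ell=1+\log(|\mathcal M|N^2),\qquad n=\lfloor K/2\rfloor,$$

and call an integer $j\in[\beta,N]$ a *level*. Every proof is deferred to Section 8.

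### 4.1 A Generalization Perspective Towards Task Representations

For a nonnegative vector $v$, let $\mathrm{top}_j(v)$ be the sum of its $j$ largest entries. Write $F_i=F_{m_i}$ and $\bar J=\frac1N\sum_iJ_{m_i}$.

**Definition 4.2 (Identification accuracy).** Define

$$\mathrm{Acc}_j(\alpha)=\mathbb E\,\frac1N\sum_\zeta\pi(\zeta)\,\mathrm{top}_j\big((Q_{m_i}(\zeta))_{i\le N}\big),\qquad G_j(\alpha)=\frac1N\sum_\zeta\pi(\zeta)\,\mathrm{top}_j\big((F_i(\zeta))_{i\le N}\big).$$

Suppose we run $\alpha$ in a uniformly chosen training task and guess its index from $Z$. Then $\mathrm{Acc}_j$ is the best possible top-$j$ accuracy. The quantity $G_j$ is a return-weighted version, and $\mathbb EG_j\le\mathrm{Acc}_j$.

**Theorem 4.3 (Overfitting requires identification).** There is a random variable $\xi\ge0$ with $\mathbb E\xi\le1/N$ such that, for all agents and all levels simultaneously,

$$\bar J(\alpha)-J(\alpha)\le2G_j(\alpha)+\beta/j+\xi.$$

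The number of policies does not appear. It remains to optimize $\bar J$ without knowing the training tasks.

### 4.2 Making Estimation Errors Cancel Across Tasks

Fix an agent and a task $m$. Given the history through $a_t$, let $V_t(y)$ be the expected return if the next outcome is $y$ and the interaction then continues in $m$. Center it by setting $\bar V_t(y)=V_t(y)-\sum_{y'}P_m(y'|x_t)V_t(y')$.

**Theorem 4.4 (Second-order return bound).** For any task $m'$, let

$$\delta_t=\sum_yP_{m'}(y|x_t)\bar V_t(y),\qquad\mathcal E=\mathbb E_m^\alpha\sum_tH^2\big(P_m(\cdot|x_t),P_{m'}(\cdot|x_t)\big).$$

Then

$$\Big|J_{m'}(\alpha)-J_m(\alpha)-\mathbb E_m^\alpha\sum_t\delta_t\Big|\le30\,\mathcal E\qquad\text{and}\qquad H^2(\mathbb P_m^\alpha,\mathbb P_{m'}^\alpha)\le10\,\mathcal E.$$

The second inequality is a form of the Hellinger chain rule of Jayram (2009). The first says that the return is linear in the kernel up to a squared error, with no additional factor of $T$. This makes low-bias estimation possible.

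From the first $n$ transitions of task $i$, compute a maximum likelihood model $\hat m_i\in\mathcal M$. Let $\mathcal V_i$ consist of the models whose log-likelihood is within $\ell$ of the maximum. For the next $n$ transitions, we look at the inputs $x_{i1},\dots,x_{in}$ but hold out the outcomes $\mathbf y_i$.

**Definition 4.5 (Certified estimator).** Let

$$b_i(\alpha)=\min_f\ \max_{m\in\mathcal V_i,\ \sigma=\pm1}\ \frac1\ell\log\mathbb E_{\mathbf y\sim\prod_rP_m(\cdot|x_{ir})}\exp\big(\sigma\ell\,(f(\mathbf y)-J_m(\alpha))\big),$$

where $f$ ranges over functions with values in $[-n,n]$. Let $f_i^\alpha$ be a minimizer. Also set

$$\Delta_i(\alpha)=\max_{m\in\mathcal V_i}H^2(\mathbb P_m^\alpha,\mathbb P_{\hat m_i}^\alpha),\qquad U(\alpha)=\frac1N\sum_i\big(b_i(\alpha)+\Delta_i(\alpha)\big).$$

Jensen's inequality gives $b_i\ge0$, and the choice $f=0$ gives $b_i\le1$. The learner can compute these quantities without knowing or modeling $\mu_i$.

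**Theorem 4.6 (Covered agents have small certificates).** Under Assumption 4.1, every fixed agent satisfies

$$\mathbb E\,U(\alpha)\le c\,\big(C(\alpha)\ell/K+1/N\big).$$

### 4.3 From A Short List Of Candidates To The Optimal Rate

The estimators $f_i^\alpha$ are accurate for a fixed agent, but they cannot be trusted on all agents at once. We therefore build a candidate list before reading the held-out outcomes. To do so, we enumerate guesses for the true models of a few training tasks, and use each guess to correct the average of all fitted models.

Let $\hat F_i=F_{\hat m_i}$, and define $\hat G_j$ as $G_j$ with $\hat F_i$ in place of $F_i$. For a level $j$, set

$$\mathrm{pen}_j=U+\hat G_j,\qquad k_j=\lceil N\beta/j\rceil,\qquad\theta(\zeta)=\frac2j\,\mathrm{top}_j\big((\hat F_i(\zeta))_{i\le N}\big).$$

A *guess* is a sequence $S=((i_l,m'_l))_{l\le k_j}$ in $[N]\times\mathcal M$. It defines the objective

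$$\tilde J_{j,S}(\alpha)=\sum_\zeta\pi(\zeta)\Big[\frac1N\sum_i\hat F_i\wedge\theta+\frac1{k_j}\sum_l\big(F_{m'_l}\wedge\theta-\hat F_{i_l}\wedge\theta\big)\Big](\zeta).\tag{2}$$

**Theorem 4.7 (One guess serves all agents).** Suppose that $m_i\in\mathcal V_i$ for all $i$. Then for every level $j$ there is a guess $S$ such that every agent satisfies

$$|\tilde J_{j,S}(\alpha)-\bar J(\alpha)|\le8\,\mathrm{pen}_j(\alpha)+3/N.$$

> **Algorithm 1: Propose, Then Validate**
>
> 1. Compute $\hat m_i$ and $\mathcal V_i$ for every task.
> 2. For every level $j$ and guess $S$, choose $\alpha_{j,S}\in\arg\max_\alpha\{\tilde J_{j,S}(\alpha)-14\,\mathrm{pen}_j(\alpha)\}$.
> 3. Read the held-out outcomes. Give each candidate $\alpha=\alpha_{j,S}$ the score
> $$\frac1N\sum_if_i^\alpha(\mathbf y_i)-5\,\mathrm{pen}_j(\alpha)-4\beta/j.$$
> 4. Return the candidate $\hat\alpha$ with the highest score. If there is no level, return any agent.

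The maxima exist by continuity and compactness. The algorithm needs no knowledge of coverage or information.

**Theorem 4.8 (Main guarantee).** Under Assumption 4.1, for every prior, every agent $\alpha$ and every $j\in[N]$,

$$J(\alpha)-\mathbb EJ(\hat\alpha)\le c\left(\mathrm{Acc}_j(\alpha)+\frac\beta j+\frac{C(\alpha)\ell}K\right).$$

**Corollary 4.9 (Information form).** Under Assumption 4.1, every agent $\alpha$ with representation $Z$ satisfies

$$J(\alpha)-\mathbb EJ(\hat\alpha)\le c\left(\sqrt{\frac{e^{I_\infty(Z;M)}\beta}N}+\frac{C(\alpha)\ell}K\right).$$

For any $u\ge0$, the square root can be replaced by $\sqrt{e^u\beta/N}+\Pr(\imath>u)$.

The last statement shows that Shannon's $I(Z;M)$ is the relevant exponent whenever the information density concentrates around its mean.

## 5 Lower Bounds

Each term of Corollary 4.9 is needed. The following bound applies to any learner that outputs a history-dependent policy.

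**Theorem 5.1 (Minimax lower bound).** Let $T,A\ge2$ and $\Gamma,d\ge1$ be integers with $2^d\ge2\Gamma T\log_2A$, and let $C\ge2TA$. For all $N$ and $K$, there is a problem with $|\mathcal M|\le2^d$ in which every learner has, for some prior,

$$J(\alpha^*)-\mathbb EJ(\hat\alpha)\ge c\left(1\wedge\sqrt{\frac{\Gamma\,T\log A}N}\right)+\frac c{\log^{7/2}(2Nd)}\left(1\wedge\frac{Cd}K\right).$$

Here $\alpha^*$ is Bayes-optimal and uses the encoder $z_t=s_t$. It satisfies $I_\infty(Z;M)\le\log\Gamma$, and its coverage ratio is at most $C$ in every task.

Unlimited data per task therefore cannot replace missing tasks. Conversely, polynomially many tasks can reduce the required $K$ by at most a polylogarithmic factor.

## 6 Discussion

### 6.1 Does Identification Govern Every Task Family?

Theorem 5.1 concerns a worst case. Now fix any family of tasks, possibly infinite, and suppose the training tasks are revealed exactly. For policies on raw trajectories, write

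$$P_m(\tau)=\prod_tP_m(y_t|x_t),\qquad\|v\|=\max_\pi\sum_\tau\pi(\tau)|v(\tau)|.$$

With suprema over the family, define

$$\kappa_N=\sup_{m_1,\dots,m_N}\frac1N\Big\|\Big(\sum_iP_{m_i}^2\Big)^{1/2}\Big\|,\qquad a_N=\sup_{m_1,\dots,m_N}\frac1N\big\|\max_iP_{m_i}\big\|.$$

The number $a_N$ is the best accuracy with which a policy can identify one of $N$ tasks. The number $\kappa_N$ is the largest expected Euclidean norm of the posterior over them. Cauchy–Schwarz gives $a_N\le\kappa_N\le\sqrt{a_N}$.

A lower bound for every family must give the rewards some freedom, since a constant return requires no learning. We use the *signed extension* of the family. Each task carries a hidden sign. After step $T$ the agent guesses the sign, and its return is one if the guess is right and zero otherwise. Signs of training tasks are revealed. Tamar et al. (2022) use a related final decision in a lower bound for one particular family.

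**Theorem 6.1 (Characterization for every family).** The minimax expected regret $\mathfrak R_N$ against the Bayes-optimal policy, over all priors on the signed extension, satisfies

$$\kappa_N/23\le\mathfrak R_N\le\big(2+\sqrt{2T\log A}\big)\kappa_N.$$

Maximizing the empirical return is minimax optimal within a factor of 16. On the original family, with any return function, it has regret at most $2(2+\sqrt{2T\log A})\kappa_N$.

This sharpens the known picture even when tasks are observed exactly.

- If one-step likelihood ratios are at most $q$, then $a_N\le q^T/N$. The dependence $q^TN^{-1/4}$ of Tamar et al. (2022) improves to $q^{T/2}N^{-1/2}$.
- Suppose tasks have parameters $v\in[0,1]^{d_0}$ with $P_v\le e^{L_0\|v-v'\|_\infty}P_{v'}$. On a cube of side $1/(L_0T)$, trajectory probabilities differ by at most a factor $e$, so $a_N\le e\lceil L_0T\rceil^{d_0}/N$. The rate is then $N^{-1/2}$ for every prior. The exponent of $N$ in Rimon et al. (2022), who assume smoothness of the prior instead, deteriorates with $d_0$.

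### 6.2 Should The Encoder Maximize Mutual Information?

Zhang et al. (2025) ask whether the information-maximizing encoder is the optimal one. In a restricted class it need not be, since an irrelevant serial number can carry more information than the single bit that determines the best action.

Our results show that information also has a statistical price. When coverage is adequate, Algorithm 1 competes with the best value of

$$J(\alpha)-c\sqrt{e^{I_\infty(Z;M)}\beta/N}.$$

By Theorem 5.1, each additional bit doubles the number of tasks needed in the worst case. In particular, a representation that separates the training tasks perfectly gives no assurance about new tasks by itself. Any such assurance must come from further structure.

## 7 Conclusion & Limitation

We have determined the minimax regret of OMRL with a general model class, up to logarithmic factors, in the parameter range of Theorem 5.1. The number of tasks is governed by the information in the representation. The data needed per task grows only linearly in $1/\epsilon$.

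The result is statistical. Algorithm 1 is not computationally efficient, and we make no claim about gradient-based training. We assume finitely many actions, a realizable finite model class, and independent transitions within each task. We have not shown that the logarithmic factors or the dependence on $|\Phi|$ are optimal.

## 8 Appendix

### 8.1 Useful Lemmas

**Lemma 8.1 (Bernstein's inequality; Boucheron et al., 2013, Theorem 2.10).** Let $\bar X$ be the average of $k$ independent copies of $X$, where $|X-\mathbb EX|\le B$ and $\operatorname{Var}X\le v$. Each of $\pm(\bar X-\mathbb EX)$ exceeds $\sqrt{2vu/k}+Bu/(3k)$ with probability at most $e^{-u}$.

**Lemma 8.2 (Standard likelihood bound).** Fix $(m_i,\mu_i)$. Each of the following statements fails with probability at most $|\mathcal M|e^{-\ell}\le N^{-2}$:

1. $m_i\in\mathcal V_i$.
2. Every $m'\in\mathcal V_i$ satisfies $h^2(m'):=\mathbb E_{x\sim\mu_i}H^2(P_{m_i}(\cdot|x),P_{m'}(\cdot|x))\le3\ell/n$.

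*Proof.* Let $W(m')$ be the log-likelihood of $m'$ minus that of $m_i$. We have $\mathbb Ee^{W(m')}\le1$, so Markov's inequality and a union bound give the first statement.

We also have $\mathbb Ee^{W(m')/2}=(1-h^2(m')/2)^n\le e^{-nh^2(m')/2}$. With the stated probability, therefore, $W(m')\le2\ell-nh^2(m')$ for all $m'$. Members of $\mathcal V_i$ have $W(m')\ge-\ell$, which gives the second statement. ∎

**Lemma 8.3 (Transfer between true and fitted models).** Let $D_i=(\sqrt{F_i}-\sqrt{\hat F_i})^2$ and $\bar D=\frac1N\sum_iD_i$. If $m_i\in\mathcal V_i$ for all $i$, then every agent satisfies

$$\sum_\zeta\pi(\zeta)\bar D(\zeta)\le U,\qquad G_j\le2\,\mathrm{pen}_j,\qquad\mathrm{pen}_j\le2G_j+3U.$$

*Proof.* Apply $(\sqrt{\sum a}-\sqrt{\sum b})^2\le\sum(\sqrt a-\sqrt b)^2$ to the sum defining $F$. Since $R\le1$, this gives

$$\sum_\zeta\pi D_i\le H^2(\mathbb P_{m_i}^\alpha,\mathbb P_{\hat m_i}^\alpha)\le\Delta_i,$$

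and the first claim follows.

Next, $F_i\le2\hat F_i+2D_i$ and $\hat F_i\le2F_i+2D_i$. The function $\mathrm{top}_j$ is monotone, subadditive, and at most the sum of all entries. Hence $G_j\le2\hat G_j+2U$ and $\hat G_j\le2G_j+2U$. ∎

### 8.2 Missing Proofs

#### Proof of Theorem 4.3

Fix $j$, $\phi$ and $\zeta$. The variables $F_i=F_i(\zeta)$ are independent, identically distributed and nonnegative. Call their mean $\bar f$. If $\bar f=0$, they vanish almost surely and can be ignored. Otherwise put

$$\lambda=\frac j{N\bar f},\qquad\psi_i=\frac{\lambda F_i}{1+\lambda F_i}\in[0,1].$$

This is the implicit-exploration transform of Neu (2015). It satisfies $F_i=\psi_i/\lambda+\psi_iF_i$.

Call $(j,\phi,\zeta)$ *bad* if $\sum_i\psi_i>j+\beta$. If it is not bad, the weights $\psi_i/2$ lie in $[0,1]$ and sum to at most $j$. Therefore

$$\frac1N\sum_iF_i\le\Big(1+\frac\beta j\Big)\bar f+\frac2N\,\mathrm{top}_j\big((F_i)_i\big).\tag{3}$$

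Since $\psi_i\le\log(1+\lambda F_i)$, we have $\mathbb Ee^{\psi_i}\le e^{j/N}$. For each $i$, the bad event implies $\sum_{i'\ne i}\psi_{i'}>j+\beta-1$. The latter event is independent of $F_i$ and has probability at most $e^{1-\beta}$. Thus $\mathbb E[F_i\mathbf 1_{\rm bad}]\le\bar fe^{1-\beta}$.

Set

$$\xi=\sum_{j,\phi,\zeta}\mathbf 1_{\rm bad}\,\frac1N\sum_iF_i(\zeta).$$

By (1), $\mathbb E\xi\le N|\Phi|A^Te^{1-\beta}=1/N$. For any agent, multiply (3) by $\pi(\zeta)$ and sum over the $\zeta$ that are not bad. The remaining terms of $\bar J$ total at most $\xi$, because $\pi(\zeta)\le1$. Using $J(\alpha)\le1$ completes the proof. ∎

#### Proof of Theorem 4.4

Write $P,P'$ for the two kernels and $\mathbb P,\mathbb P'$ for the two laws. Let $\mathcal H_t$ be the history through $a_t$, and put

$$\eta_t^2=H^2(P(\cdot|x_t),P'(\cdot|x_t)),\qquad\sigma_t^2=\sum_yP(y|x_t)\bar V_t(y)^2.$$

We have $P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2$ and $|\bar V_t|\le1$. Also, the $\bar V_t(y_t)$ are among the increments of the Doob martingale of $R$ under $\mathbb P$. These facts give

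$$|\delta_t|\le2\eta_t\sigma_t+\eta_t^2,\qquad\mathbb E\Big[\sum_{t\ge u}\sigma_t^2\,\Big|\,\mathcal H_u\Big]\le\frac14.\tag{4}$$

*Step 1: stop the likelihood ratio.* Let

$$\Lambda_t=\prod_{u\le t}\sqrt{P'(y_u|x_u)/P(y_u|x_u)}\in[0,\infty].$$

Let $\rho$ be the first time with $\Lambda_t>2$, or $\infty$ if there is none, and let $\chi_t=\mathbf 1\{\rho\ge t\}$.

Under $\mathbb P$ and given $\mathcal H_t$, the variable $\sqrt{P'/P}-1$ has mean $-\eta_t^2/2$ and second moment at most $\eta_t^2$. Hence $\Lambda_{t\wedge\rho}=1+X_t-Y_t$, where $X$ is a martingale and $Y_t=\sum_{u\le t}\chi_u\Lambda_{u-1}\eta_u^2/2$. Since $\chi_u\Lambda_{u-1}\le2$, and by Doob's inequality,

$$\mathbb EY_T\le\mathcal E,\qquad\mathbb E\max_tX_t^2\le4\,\mathbb EX_T^2\le16\,\mathcal E.\tag{5}$$

Let $p,p'$ be the laws of the history stopped at $\rho\wedge T$. Then

$$H^2(p,p')=2-2\,\mathbb E\Lambda_{\rho\wedge T}\le2\mathcal E.$$

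On stopped histories with $\rho\le T$ we have $p'>4p$, so $(\sqrt{p'}-\sqrt p)^2\ge\max(p,p'/4)$. Consequently,

$$\mathbb P'(\rho\le T)\le8\mathcal E,\qquad H^2(\mathbb P,\mathbb P')\le\sum_{\rho>T}(\sqrt{p'}-\sqrt p)^2+\sum_{\rho\le T}(p+p')\le10\,\mathcal E.$$

*Step 2: express the remainder.* Put $v_0=J_m(\alpha)$ and $v_t=V_t(y_t)$, so that $v_T=R$. The process $v_t-\sum_{u\le t}\delta_u$ is a $\mathbb P'$-martingale. Optional stopping and a change of measure give

$$\mathbb E'v_{\rho\wedge T}=J_m(\alpha)+\mathbb E\sum_t\chi_t\Lambda_{t-1}^2\delta_t.$$

The left side is within $\mathbb P'(\rho\le T)\le8\mathcal E$ of $J_{m'}(\alpha)$. The remainder in the theorem is therefore at most $8\mathcal E+|\mathbb E\sum_tB_t\delta_t|$, where $B_t=\chi_t\Lambda_{t-1}^2-1$.

*Step 3: bound the remainder.* Checking the cases $\chi_t=0$ and $\chi_t=1$ shows that

$$|B_t|\le3\big(1\wedge|\Lambda_{(t-1)\wedge\rho}-1|\big).$$

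Thus $B_t^2\le18(X_{t-1}^2+Y_{t-1})$. Let $B_t^*=\max_{u\le t}B_u^2$ and $B_0^*=0$. By (5), $\mathbb EB_T^*\le306\,\mathcal E$. Since $B_u^*$ is determined by $\mathcal H_u$, (4) yields

$$\mathbb E\sum_tB_t^2\sigma_t^2\le\mathbb E\sum_u(B_u^*-B_{u-1}^*)\sum_{t\ge u}\sigma_t^2\le77\,\mathcal E.$$

By (4) and Cauchy–Schwarz, $|\mathbb E\sum_tB_t\delta_t|\le(2\sqrt{77}+3)\mathcal E\le21\,\mathcal E$. ∎

#### Proof of Theorem 4.6

Condition on $(m,\mu)=(m_i,\mu_i)$, and let $C=\max_x\nu_m^\alpha(x)/\mu(x)\ge1$. We show that

$$b_i(\alpha)+\Delta_i(\alpha)\le222\,C\ell/n\tag{6}$$

except with probability $4/N^2$. Since $b_i+\Delta_i\le3$ always, averaging then proves the theorem. For the same reason we may assume $C\ell\le n/2$.

Condition on the first $n$ transitions, and assume the second statement of Lemma 8.2. Every $m'\in\mathcal V_i$ then has $\mathcal E\le3C\ell/n$. Theorem 4.4 and the triangle inequality for $H$ give $\Delta_i\le120\,C\ell/n$.

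To bound $b_i$, it is enough to exhibit one good function $f$. This function may depend on the unknown $m$ and $\mu$, because $b_i$ is a minimum over all functions. Define

$$w(x,y)=\frac1{\mu(x)}\,\mathbb E_m^\alpha\sum_t\mathbf 1\{x_t=x\}\bar V_t(y),\qquad f(\mathbf y)=J_m(\alpha)+\frac1n\sum_rw(x_{ir},y_r),$$

with $w=0$ where $\mu=0$. Then $|w|\le C$, $|f|\le n$, and $\sum_yP_m(y|x)w(x,y)=0$. Cauchy–Schwarz and (4) give

$$\mathbb E_{x\sim\mu}\sum_yP_m(y|x)w(x,y)^2\le C\,\mathbb E_m^\alpha\sum_t\sigma_t^2\le C/4.$$

Fix $m'\in\mathcal V_i$. Let $g_1(x)$ and $g_2(x)$ be the means of $w(x,\cdot)$ and $w(x,\cdot)^2$ under $P_{m'}(\cdot|x)$. Let $\eta(x)$ be the Hellinger distance between the two kernels at $x$.

By construction, $\mathbb E_\mu g_1=\mathbb E_m^\alpha\sum_t\delta_t$. The $\ell_1$ distance between the kernels is at most $2\eta$, so $|g_1|\le C\wedge2C\eta$ and $\mathbb E_\mu g_1^2\le12C^2\ell/n$.

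From $P_{m'}\le2P_m+2(\sqrt{P_{m'}}-\sqrt{P_m})^2$ we get

$$\mathbb E_\mu g_2\le C/2+6C^2\ell/n\le3.5\,C.$$

Moreover $0\le g_2\le C^2$, so $\operatorname{Var}_\mu g_2\le3.5\,C^3$.

The inputs $x_{ir}$ are independent of $\mathcal V_i$. By Lemma 8.1, except with probability $3|\mathcal M|e^{-\ell}$, every $m'\in\mathcal V_i$ satisfies

$$\Big|\frac1n\sum_rg_1(x_{ir})-\mathbb E_\mu g_1\Big|\le\frac{6C\ell}n,\qquad\frac1n\sum_rg_2(x_{ir})\le6C.$$

Finally, $|\ell w/n|\le1$, and $e^u\le1+u+u^2$ on $[-1,1]$. For either sign, the expression in Definition 4.5 at $m'$ is thus at most

$$\Big|J_m(\alpha)-J_{m'}(\alpha)+\frac1n\sum_rg_1(x_{ir})\Big|+\frac\ell{n^2}\sum_rg_2(x_{ir})\le(90+6+6)\frac{C\ell}n,$$

where the last step uses Theorem 4.4. This proves (6). ∎

#### Proof of Theorem 4.7

Write $k=k_j$. Draw $i_1,\dots,i_k$ independently and uniformly from $[N]$, and set $m'_l=m_{i_l}$.

Fix $\phi$ and $\zeta$, and let $\hat t=\frac1N\mathrm{top}_j((\hat F_i(\zeta))_i)$. The variables $X_l=F_{i_l}\wedge\theta-\hat F_{i_l}\wedge\theta$ satisfy $|X_l|\le\theta$ and $X_l^2\le4\theta D_{i_l}$. The bracket in (2) equals

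$$\frac1N\sum_iF_i\wedge\theta+(\bar X-\mathbb EX_1).$$

By Lemma 8.1, except with probability $2e^{-\beta}$,

$$|\bar X-\mathbb EX_1|\le\sqrt{\frac{8\theta\bar D\beta}k}+\frac{2\theta\beta}{3k}\le\bar D+\frac{3\theta\beta}k\le\bar D+6\hat t.$$

Call $(\phi,\zeta)$ *bad* if this fails. Even then, the deviation is at most $2\theta$.

At most $j$ indices have $2\hat F_i>\theta$. Since $F_i\le2\hat F_i+2D_i$, the loss from clipping satisfies

$$\frac1N\sum_i(F_i-\theta)_+\le2\hat t+2\bar D.$$

The bracket in (2) is therefore within $3\bar D+8\hat t+2\theta\mathbf 1_{\rm bad}$ of $\frac1N\sum_iF_i$.

By (1), $\sum_\zeta\theta(\zeta)\le2NA^T$ for each $\phi$. Hence

$$\mathbb E\sum_{\phi,\zeta}2\theta\mathbf 1_{\rm bad}\le8N|\Phi|A^Te^{-\beta}\le3/N.$$

Fix a guess for which this sum is at most $3/N$. For any agent, multiply the pointwise bound by $\pi(\zeta)\le1$ and sum over $\zeta$. Lemma 8.3 gives $|\tilde J_{j,S}-\bar J|\le3U+8\hat G_j+3/N$. ∎

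#### Proof of Theorem 4.8

The claim is trivial for $j<\beta$, so we consider levels only. Write $\hat J(\alpha)=\frac1N\sum_if_i^\alpha(\mathbf y_i)$.

Condition on everything except the held-out outcomes, and suppose that $m_i\in\mathcal V_i$ for all $i$. The candidates and their estimators are now fixed. By independence across tasks and Definition 4.5, each candidate satisfies

$$\mathbb E\exp\big(\pm\ell N(\hat J-\bar J)\big)\le\exp(\ell NU).$$

At level $j$ there are at most $(N|\mathcal M|)^{k_j}\le e^{k_j\ell}$ candidates. By Markov's inequality and a union bound, except with probability $2Ne^{-\ell}$, every candidate at every level satisfies

$$|\hat J-\bar J|\le U+\frac{k_j+1}N\le\mathrm{pen}_j+\frac{3\beta}j.\tag{7}$$

Together with Lemma 8.2, these events hold with probability at least $1-3/N$. Assume that they do.

Theorem 4.3 and Lemma 8.3 give $J\ge\bar J-4\,\mathrm{pen}_j-\beta/j-\xi$. By (7), the true return of every candidate is thus at least its score minus $\xi$.

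Now fix the comparator $\alpha$ and a level $j$. Take the guess $S$ from Theorem 4.7, and write $\alpha'=\alpha_{j,S}$. Then

$$\begin{aligned}
J(\hat\alpha)+\xi&\ge\hat J(\alpha')-5\,\mathrm{pen}_j(\alpha')-4\beta/j&&\text{(highest score)}\\
&\ge\bar J(\alpha')-6\,\mathrm{pen}_j(\alpha')-7\beta/j&&\text{(by (7))}\\
&\ge\tilde J_{j,S}(\alpha')-14\,\mathrm{pen}_j(\alpha')-7\beta/j-3/N&&\text{(Theorem 4.7)}\\
&\ge\tilde J_{j,S}(\alpha)-14\,\mathrm{pen}_j(\alpha)-7\beta/j-3/N&&\text{(choice of }\alpha')\\
&\ge\bar J(\alpha)-22\,\mathrm{pen}_j(\alpha)-7\beta/j-6/N&&\text{(Theorem 4.7)}\\
&\ge\bar J(\alpha)-44\,G_j(\alpha)-66\,U(\alpha)-7\beta/j-6/N&&\text{(Lemma 8.3).}
\end{aligned}$$

On the failure event, the resulting inequality holds after subtracting one from its right side. Take expectations and use $\mathbb E\bar J(\alpha)=J(\alpha)$, $\mathbb EG_j(\alpha)\le\mathrm{Acc}_j(\alpha)$, Theorem 4.6, and $1/N\le\beta/j$. ∎

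#### Proof of Corollary 4.9

We have the two pointwise bounds

$$\mathrm{top}_j\big((Q_{m_i})_i\big)\le j\max_mQ_m,\qquad\mathrm{top}_j\big((Q_{m_i})_i\big)\le je^u\bar Q+\sum_iQ_{m_i}\mathbf 1\{Q_{m_i}>e^u\bar Q\}.$$

They give $\mathrm{Acc}_j\le je^{I_\infty}/N$ and $\mathrm{Acc}_j\le je^u/N+\Pr(\imath>u)$. Let $\Gamma\ge1$ denote $e^{I_\infty}$ or $e^u$, respectively. If $\Gamma\beta>N$, the claim is trivial. Otherwise apply Theorem 4.8 with $j=\lceil\sqrt{N\beta/\Gamma}\rceil\in[\beta,N]$. ∎

#### Proof of Theorem 5.1

We give one construction for each term and use the one with the larger bound. In both, the return is the sum of rewards, capped at one.

*The term in $N$.* Let $B=(T-1)\lfloor\log_2A\rfloor$. Through a fixed surjection, read each action at steps $2,\dots,T$ as $\lfloor\log_2A\rfloor$ signs. The agent thus writes $B$ signs in total.

A task is a triple $(g,l,\sigma)\in[\Gamma]\times[B]\times\{\pm1\}$. Its state at step $t\ge2$ is $(g,t)$. At the step containing the $l$-th sign, it pays one if that sign equals $\sigma$. All other rewards are zero. There are $2\Gamma B\le2^d$ tasks. Let $\mu$ be uniform on the $TA$ reachable inputs, so that coverage is at most $TA$.

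For $\omega\in\{\pm1\}^{\Gamma\times B}$, use the prior

$$p_\omega(g,l,\sigma)=\frac{1+\gamma\sigma\omega_{gl}}{2\Gamma B},\qquad\gamma=\frac12\wedge\sqrt{\frac{\Gamma B}{6N}}.$$

Until it writes the relevant sign, an agent sees only $g$ and zero rewards. Let $\hat\omega_{g\cdot}$ be the signs it writes along the history with all rewards zero. Its regret is $\gamma$ times the expected fraction of coordinates with $\hat\omega\ne\omega$. The Bayes-optimal agent writes $\omega_{g\cdot}$ and has $I_\infty=\log\Gamma$.

We may reveal the training tasks to the learner. Flipping one coordinate of $\omega$ changes their joint law by a KL divergence of

$$\frac{N\gamma}{\Gamma B}\log\frac{1+\gamma}{1-\gamma}\le\frac{3N\gamma^2}{\Gamma B}\le\frac12.$$

By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\omega$, each coordinate is therefore wrong with probability at least $1/4$. Some prior has regret at least $\gamma/4$, and $B\ge(T\log_2A)/4$.

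*The term in $K$.* We correlate the data distribution with the rewards, and hide the correlation by moment matching in the manner of Wu & Yang (2019). Set

$$L=\lceil\log_2(Nd)\rceil+10,\qquad K'=L\max(K,Cd),\qquad\epsilon_0=\frac{Cd}{4K'L^2}.$$

From $s_1$, every action leads to each of $d$ rare states $u$ with probability $\epsilon_0/d$, and otherwise to an absorbing state $\bot$. At a rare state $u$, action 1 pays $(1+\sigma_u)/2$, every other action pays $1/2$, and the next state is $\bot$. All other rewards are zero. Tasks are indexed by $\sigma\in\{\pm1\}^d$.

Let $Y_0\sim\mathrm{Bin}(2L,\frac12)-L$, and let $p_0=\Pr(Y_0=0)\in[1/(2\sqrt L),1/2]$. A finite difference of order $2L$ annihilates polynomials of lower degree, so

$$\mathbb E\big[(-1)^{Y_0}Y_0^{2r}\big]=0\qquad(0\le r<L).\tag{8}$$

We define two priors, indexed by $\omega=\pm1$. For each rare state independently, draw $Y$ from the law of $Y_0$ conditioned on $Y_0\ne0$, and set

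$$\sigma_u=-\omega(-1)^Y,\qquad\lambda_u=Y^2/L^2\in[L^{-2},1].$$

Take $\mu$ proportional to the following weights: $K'$ on each of $(s_1,1)$ and $(\bot,1)$, $\lambda_u$ on $(u,1)$, and $1$ on $(u,2)$. The total weight lies in $[2K',4K']$.

By (8), $\mathbb E\sigma_u=\omega p_0/(1-p_0)$. An agent knows nothing about the test task when it arrives at a rare state. A Bayes-optimal agent therefore plays action 1 there if $\omega=1$ and action 2 if $\omega=-1$. Elsewhere it plays action 1. It has $I_\infty=0$, and its coverage ratio is at most $\max(4T,4K'L^2\epsilon_0/d)\le C$. A wrong choice at a rare state costs at least $1/(4\sqrt L)$.

It remains to show that the data barely depend on $\omega$. First suppose that the counts of the inputs are independent Poisson variables whose means are the weights. For a given task and rare state, the informative observation is the count of $(u,1)$, together with $\sigma_u$ if that count is positive. Its two laws are at total variation distance

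$$\sum_{k\ge1}\Big|\mathbb E\Big[(-1)^Ye^{-\lambda_u}\frac{\lambda_u^k}{k!}\Big]\Big|\le2\sum_{r\ge L}\frac{2^r}{r!}\le2e^42^{-L}.$$

For the first inequality, note that the integrand vanishes at $Y=0$, so removing the conditioning costs a factor of at most two. Then expand $e^{-\lambda_u}$. Powers $\lambda_u^r$ with $r<L$ vanish by (8), and the coefficients of $\lambda_u^r$ have absolute sum at most $2^r/r!$. Summing over all tasks and rare states gives a distance below $1/8$.

The Poisson sample of a task has fewer than $K$ transitions with probability at most $e^{-K'/4}\le e^{-2L}$. Otherwise, the first $K$ transitions in a random order have exactly the law of the actual dataset. The two laws of the actual data are thus at distance at most $1/8+2Ne^{-2L}<1/2$.

For one value of $\omega$, the learner's agent therefore errs at a uniformly chosen rare state with probability at least $1/4$. Its regret is at least

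$$\frac{\epsilon_0}{16\sqrt L}=\frac{1\wedge(Cd/K)}{64\,L^{7/2}}.\qquad∎$$

#### Proof of Theorem 6.1

Let $\sigma_i$ be independent uniform signs, and set

$$r_N=\sup_{m_1,\dots,m_N}\mathbb E\Big\|\sum_i\sigma_iP_{m_i}\Big\|.$$

By Jensen's inequality, $r_N$ is nondecreasing in $N$.

*Comparison with $\kappa_N$.* Write $W=\sum_i\sigma_iP_{m_i}$ and $w=(\sum_iP_{m_i}^2)^{1/2}$. Khintchine's inequality states that $\mathbb E|W(\tau)|\ge w(\tau)/\sqrt2$ (Szarek, 1976). Hence $r_N\ge N\kappa_N/\sqrt2$.

Let $u=\sqrt{2T\log A}\ge1$. Integrating Hoeffding's tail bound gives $\mathbb E(|W|-uw)_+\le2A^{-T}w$ pointwise. The uniform policy shows that $A^{-T}\sum_\tau w(\tau)\le\|w\|$. Therefore

$$\mathbb E\|W\|\le u\|w\|+\sum_\tau\mathbb E(|W|-uw)_+\le(u+2)\|w\|,$$

and so $r_N\le(u+2)N\kappa_N$.

*Upper bound.* Let $g(\tau)\in[-1,1]$ be the mean of the agent's guess. Its return in the signed task $(m,\sigma)$ is

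$$\frac12+\frac\sigma2\sum_\tau\pi(\tau)g(\tau)P_m(\tau).$$

The expected regret of the empirical maximizer is at most $\mathbb E\sup(\bar J-J)$. By symmetrization this is at most $r_N/N$. On the original family the return is $\sum_\tau\pi RP_m$, and the same argument gives $2r_N/N$.

*Lower bound.* Fix $m_1,\dots,m_N$. Make eight copies of each, attach independent uniform signs, and let the prior be uniform on these $8N$ signed copies. Let $S_i$ be the sum of the eight signs of $m_i$. The Bayes-optimal return is

$$\frac12+\frac1{16N}\Big\|\sum_iS_iP_{m_i}\Big\|.$$

The $S_i$ are independent and symmetric, with $\mathbb E|S_i|=35/16>2$. By Jensen's inequality, the expected norm is at least $2\,\mathbb E\|W\|$.

The learner sees at most $N$ of the copies. The other signs are independent of its output and contribute zero in expectation. Its expected return is thus at most $\frac12+r_N/(16N)$. Taking the supremum over $m_1,\dots,m_N$ gives

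$$\mathfrak R_N\ge\frac{r_N}{16N}\ge\frac{\kappa_N}{23}.\qquad∎$$

### 8.3 Justification Of Assumptions

**Realizability.** Assumption 4.1 is the usual assumption of model-based offline RL. We need no class of priors, behavior policies, density ratios or value functions. The information in Corollary 4.9 is measured on the true prior, so enlarging $\mathcal M$ costs only through $\log|\mathcal M|$.

**Test-time contexts.** A context supplied at test time is treated as the outcome of a first transition. Its law must then be represented in $\mathcal M$, and the datasets must contain samples of it. A context that the agent gathers itself needs no such treatment.

**Independent transitions.** If a log consists of independent trajectories, keeping one transition at a uniformly random time from each produces data of the required form. In that case $K$ counts trajectories.
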